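# A short proof of the statistical guarantees for the desparsified multi-task Lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

Thresholding an MEG/EEG source map requires a statistic with a known null distribution. Chevalier, Gramfort, Salmon and Thirion (2020) obtain one from the desparsified multi-task Lasso. Their main result splits its error into a Gaussian term and a remainder of order $s\lambda\sqrt{\log p}/\kappa^2$. We prove it from the Lasso optimality conditions and a $\chi^2$ tail bound. The usual consistency analysis of the nodewise regressions is replaced by one deterministic inequality, which compares a nodewise residual with an arbitrary vector. The proof allows any temporal noise covariance and needs no sparse precision matrix. It gives the statement as printed, whose hypothesis forces $p\le n$, and the row-wise statement needed when $p>n$. Counterexamples show that the printed statement must be amended to cover rank-deficient designs. Finite-sample error control for the clustered and ensembled procedures follows.

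## 1 Introduction

In magneto- and electroencephalography (M/EEG), thousands of cortical sources are inferred from a few hundred sensors, under noise that is correlated in time. Chevalier et al. (2020), hereafter CGST, attach $p$-values to these sources with the desparsified multi-task Lasso (d-MTLasso). It extends the estimator of Zhang and Zhang (2014) and van de Geer et al. (2014). Their main result is a Gaussian approximation for d-MTLasso, from which they derive error control for a clustered version (cd-MTLasso) and an ensembled version (ecd-MTLasso).

The proof in CGST imports two estimates. One is the oracle inequality of Lounici et al. (2011). It concerns white noise, and its extension to autocorrelated noise is only asserted. The other bounds the bias of the score vectors and comes from Dezeure et al. (2015). This is the harder step. It assumes a Gaussian design with a sparse precision matrix, and rests on the consistency of $p$ auxiliary Lasso regressions.

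The first contribution of this note is to remove that consistency analysis. A nodewise residual has small bias as soon as *some* vector has small bias and moderate variance, and this takes one line of algebra (Lemma 1). The rest of the proof is then short enough to give in full. The second contribution is to settle the scope of the result, which depends on a misprint in its hypothesis. The third is a single argument for cd-MTLasso and ecd-MTLasso that keeps the terms neglected by CGST. Appendix D credits the ideas we borrow.

## 2 Theoretical Background

This section fixes the setting and states the results. Proofs are collected in Appendix C.

### 2.1 Model and notation

We observe
$$Y=XB+E,\qquad X\in\mathbb R^{n\times p},\quad B\in\mathbb R^{p\times T},\quad p\ge2. \tag{1}$$
The columns $x_j$ of $X$ satisfy $0<\|x_j\|^2\le n$, and $\hat\Sigma=X^\top X/n$. The rows of $E$ are independent $\mathcal N(0,M)$, with $M$ positive definite. CGST consider $M_{t,u}=\sigma^2\rho^{|t-u|}$. The design, the tuning parameters and the clusterings are independent of $E$, and we condition on them.

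We write $B_j$ for row $j$ of $B$, $\mathrm{Supp}(B)$ for the set of nonzero rows, and $\|\cdot\|$ for the Euclidean or Frobenius norm. Also $\|B\|_{2,1}=\sum_j\|B_j\|$ and $\|B\|_{2,\infty}=\max_j\|B_j\|$.

### 2.2 Metrics for statistical inference

Any $u\in\mathbb R^n$ with $u^\top x_j\neq0$ is called a *score* for source $j$. The linear estimator $u^\top Y/u^\top x_j$ has bias and variance factors
$$\mu_j(u)=\max_{k\ne j}\frac{|u^\top x_k|}{|u^\top x_j|},\qquad \omega_j(u)=\frac{n\|u\|^2}{(u^\top x_j)^2}.$$
Both are unchanged when $u$ is rescaled.

Let $N^\delta$ be the set of sources at distance more than $\delta$ from $\mathrm{Supp}(B)$. The strict inequality follows Chevalier et al. (2021). The $\delta$-family-wise error rate ($\delta$-FWER) of $p$-values $(\hat p_j)$ at level $\pi$ is $\mathbb P(\min_{j\in N^\delta}\hat p_j\le\pi)$.

### 2.3 Classical tools

The multi-task Lasso $\hat B$ is any minimizer of $\Theta\mapsto\frac1{2n}\|Y-X\Theta\|^2+\lambda\|\Theta\|_{2,1}$. Put $\hat E=Y-X\hat B$. Optimality means that each $x_k^\top\hat E/(n\lambda)$ is a subgradient of the Euclidean norm at $\hat B_k$, that is,
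$$\|X^\top\hat E\|_{2,\infty}\le n\lambda,\qquad \langle\hat E,X\hat B\rangle=n\lambda\|\hat B\|_{2,1}. \tag{2}$$
The ordinary Lasso is the case $T=1$.

The only result we quote is the $\chi^2$ tail bound of Laurent and Massart (2000, Lemma 1). For $g\sim\mathcal N(0,M)$ and $\ell>0$, each of the two inequalities
$$-2\|M\|\sqrt\ell\ \le\ \|g\|^2-\operatorname{tr}M\ \le\ 2\|M\|\sqrt\ell+2\|M\|_{\rm op}\ell \tag{3}$$
fails with probability at most $e^{-\ell}$. Accordingly we set
$$\lambda_0(\ell)=\frac2{\sqrt n}\Big(\operatorname{tr}M+2\|M\|\sqrt\ell+2\|M\|_{\rm op}\ell\Big)^{1/2}.$$
For white noise and $\ell=q\log p$, this is below the threshold of Lounici et al. (2011, Theorem 3.1) to which CGST refer, once the normalizations are matched.

### 2.4 Desparsified multi-task Lasso (d-MTLasso)

Let $z_j$ be the residual of the Lasso regression of $x_j$ on the other columns $X^{(-j)}$, with parameter $\alpha_j>0$. It is a score by Lemma 1. The d-MTLasso estimator is
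$$\hat B^{\rm d}_j=\frac{z_j^\top Y}{z_j^\top x_j}-\sum_{k\ne j}P_{jk}\hat B_k,\qquad P_{jk}=\frac{z_j^\top x_k}{z_j^\top x_j}, \tag{4}$$
and we put $\hat\Omega_{jj}=\omega_j(z_j)$. We assume:

**(A1)** $|\mathrm{Supp}(B)|\le s$, and $X$ has the restricted eigenvalue property $\mathrm{RE}(s,\kappa)$ of Appendix A.

**Proposition 1.** *Assume A1, let $\lambda\ge\lambda_0(\ell)$, and put $K=2s\lambda/(T\kappa^2)$. Then*
$$\sqrt n(\hat B^{\rm d}-B)=\Lambda+\Delta,\qquad\Lambda_j\sim\mathcal N(0,\hat\Omega_{jj}M).$$
*With probability at least $1-pe^{-\ell}$, for every $j$ and every score $u$ for $j$,*
$$\|\Delta_j\|\le K\sqrt n\,\mu_j(z_j)\le K\sqrt n\,\max\{2\mu_j(u),\ \alpha_j\omega_j(u)\}. \tag{5}$$
*On this event the following hold.*

*(a) If $X$ has rank $p$ and $\sum_j\alpha_j(\hat\Sigma^{-1})_{jj}\le\sqrt{\log(p)/n}$, then*
$$\|\Delta\|_{2,1}\le\frac{2s\lambda\sqrt{\log p}}{T\kappa^2}.$$

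*(b) Let $X$ be obtained from a matrix with independent $\mathcal N(0,\Sigma)$ rows by scaling its columns to norm $\sqrt n$. Suppose that $\Sigma_{jj}=1$ and $(\Sigma^{-1})_{jj}\le\theta$ for all $j$, and let $0<h\le n/(64\theta)$. Outside a set of designs of probability at most $8p^2e^{-h}$,*
$$\|\Delta\|_{2,\infty}\le K\max\big\{28\sqrt{\theta h},\ 9\theta\sqrt n\,\max_j\alpha_j\big\}.$$
*For $h=3\log p$, bounded $\theta$ and $\max_j\alpha_j=O(\sqrt{\log(p)/n})$, this is $O(s\lambda\sqrt{\log p}/\kappa^2)$.*

Part (a) contains the main proposition of CGST as printed. Their printed hypothesis implies both A1 and $\operatorname{rank}X=p$ (Appendix A), and their proof also leaves the $\alpha_j$ free to be chosen.

Part (b) is the high-dimensional statement. It is set in the Gaussian framework of the argument that CGST cite, without its sparsity condition on $\Sigma^{-1}$. It bounds each row of $\Delta$, which is what the tests use. For a fixed design, (5) gives the same rate whenever each source has a score with $\mu_j=O(\sqrt{\log(p)/n})$ and the $\alpha_j$ are small enough.

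### 2.5 Clustering and ensembling (cd-MTLasso and ecd-MTLasso)

A compression is a partition $G_1,\dots,G_C$ of the sources. Column $r$ of the compressed design $Z$ is the average of the $x_j$ over $G_r$, so its norm is at most $\sqrt n$. We assume:

**(A2)** $XB=Z\Gamma+R$, where each row $\Gamma_r$ is a linear combination of the rows $B_j$, $j\in G_r$.

**(A3)** $|\mathrm{Supp}(\Gamma)|\le s'$, and $Z$ satisfies $\mathrm{RE}(s',\kappa')$.

Run d-MTLasso on $(Z,Y)$, so that $z_r$, $\mu_r$ and $\hat\Omega_{rr}$ now refer to $Z$. With $S(t)=\mathbb P(\chi_T\ge t)$, the statistic and the corrected $p$-value of cluster $r$ are
$$t_r=(n/\hat\Omega_{rr})^{1/2}\,\|\hat\Gamma^{\rm d}_rM^{-1/2}\|,\qquad q_r=\min\{1,\,CS(t_r)\}.$$
Each source inherits the value of its cluster. The ecd-MTLasso $p$-values $\hat p_j$ aggregate $m$ compressions by the rule of Appendix B, with parameter $\gamma\in(0,1]$ and $L=1-\log\gamma$. The case $m=\gamma=1$ is cd-MTLasso.

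Let $\phi$ be the least eigenvalue of $M$. Let $\varepsilon$ be the maximum, over the $m$ compressions, of
$$\frac1{\sqrt\phi}\Big(\frac{2s'\lambda}{T\kappa'^2}\sqrt n\,\max_r\mu_r(z_r)+\|R\|_{\rm op}\Big).$$
These are the two terms that CGST neglect. The first is bounded as in (5). Their version of A2 bounds the second by $\sqrt{\xi T/n}$, with $\xi$ small.

**Proposition 2.** *Suppose that every compression satisfies A2 and A3, has clusters of diameter at most $\delta$, and uses $\lambda\ge\lambda_0(\ell)+2\|R\|_{\rm op}/\sqrt n$. For $\pi\in(0,1)$, put $\tau=\sqrt T+\sqrt{2\log(LC/(\gamma\pi))}$. Then*
$$\mathbb P\Big(\min_{j\in N^\delta}\hat p_j\le\pi\Big)\le\pi\,e^{\varepsilon(1+\tau)}+mCe^{-\ell}.$$

The bound tends to $\pi$ when $\varepsilon\tau\to0$ and $mCe^{-\ell}\to0$. This is a precise form of the two $\delta$-FWER propositions of CGST.

### 2.6 Estimated noise parameters

In practice CGST replace $M$ by an estimate $\hat M$, whose accuracy they assume. They compare the resulting $\hat t_r^2/T$ with the Fisher law with $T$ and $d=n-|\mathrm{Supp}(\hat\Gamma)|$ degrees of freedom.

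**Remark 1.** Let $\eta>2/\sqrt n$. Suppose that, with probability at least $1-\zeta$, every compression has $M\preceq(1+\eta)\hat M$ and $d\ge n/2$. Then Proposition 2 holds for the Fisher $p$-values, with right-hand side
$$\frac{\pi\,e^{(\varepsilon+\eta\tau)(1+\tau)}}{1-4/(n\eta^2)}+mCe^{-\ell}+\zeta.$$

## 3 Examples

We now show that the rank condition in (a) is necessary, and that the row-wise bound needs more than A1.

### 3.1 A single active source

**Proposition 3.** *Suppose that $\|x_j\|^2=n$ for all $j$, that $\nu=\max_{j\ne k}|\hat\Sigma_{jk}|<1$, and that $\operatorname{rank}X<p$. Use any fixed scores in (4), and any $\lambda\ge\lambda_0(\ell)/(1-\nu)$. Then there is a matrix $B$ with one nonzero row such that, with probability at least $1-pe^{-\ell}$,*
$$\|\Delta\|_{2,1}\ge\lambda\sqrt n/2.$$

### 3.2 Two designs

Take $T=s=1$ and $\ell=2\log n$, and let $n\to\infty$.

**The $\ell_{2,1}$ bound fails when $p>n$.** Take the design of Proposition 1(b), with $\Sigma=I$ and $p=2n$. Then $\nu\to0$ in probability, by (8) below. If $\|w\|_1\le4|w_j|$, then
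$$\|Xw\|^2/n\ge\|w\|^2-\nu\|w\|_1^2\ge(1-16\nu)w_j^2.$$
So A1 holds with $\kappa\to1$. Yet Proposition 3 gives $\|\Delta\|_{2,1}\ge\lambda\sqrt n/2$, which is not $O(\lambda\sqrt{\log p})$.

**A1 alone does not give the row-wise bound.** Let $p=17$. Take $x_1,\dots,x_{16}$ orthogonal with norm $\sqrt n$, and $x_{17}=\frac14\sum_{k\le16}x_k$. Then $\nu=1/4$, and $\hat\Sigma$ does not depend on $n$. The kernel of $X$ is spanned by $(1,\dots,1,-4)$, which lies in none of the cones $\{\|w\|_1\le4|w_j|\}$. By compactness, A1 holds with $\kappa$ independent of $n$. Yet, for any scores, Proposition 3 gives $\|\Delta\|_{2,\infty}\ge\lambda\sqrt n/34$, which is not $O(\lambda)$.

### 3.3 Summary and limitations

**Summary.** Under its printed hypothesis, the main proposition of CGST is true, by Proposition 1(a). If the misprint is corrected and nothing else is changed, it is false. It becomes true again with the row-wise norm and a design that admits scores of small bias, by (5) and Proposition 1(b).

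**Limitations.** As in CGST, cross-validated $\lambda$ is not covered and the accuracy of $\hat M$ is assumed. The $\delta$-FWER is controlled up to explicit error terms, not exactly. Some dependence on $\varepsilon$ is unavoidable: in the second design above, with singleton clusters, the statistic of a null source diverges as $\lambda$ and the signal grow together.

## 4 Conclusion

The Gaussian approximation for d-MTLasso follows from using the optimality conditions (2) twice, once for the scores and once for the initial estimator. The nodewise regressions do not have to estimate anything. Beyond A1, the design enters only through the choice of one comparison vector per source.

# APPENDIX

## A Restricted eigenvalue assumption

Let $s\ge1$ and $\kappa>0$, and write $\Theta_J$ for the rows of $\Theta\in\mathbb R^{p\times T}$ indexed by $J$. The property $\mathrm{RE}(s,\kappa)$ is
$$\|X\Theta\|^2\ge nT\kappa^2\|\Theta_J\|^2\quad\text{whenever}\quad|J|\le s\ \text{ and }\ \|\Theta_{J^c}\|_{2,1}\le3\|\Theta_J\|_{2,1}.$$
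This is Assumption 3.1 of Lounici et al. (2011), which CGST cite.

The formula displayed by CGST has $3\|\Theta\|_{2,1}$ in place of $3\|\Theta_J\|_{2,1}$. Every $\Theta$ satisfies that constraint. The printed assumption therefore implies $\mathrm{RE}(s,\kappa)$, and also that $X\Theta=0$ only for $\Theta=0$.

## B Adaptive quantile aggregation

Let $q_{j,(1)}\le\dots\le q_{j,(m)}$ be the corrected $p$-values of source $j$ in the $m$ compressions. We set
$$\hat p_j=\min\Big\{1,\ L\min_{\gamma m\le i\le m}\frac mi\,q_{j,(i)}\Big\}.$$
This is the rule of Meinshausen et al. (2009) with $\gamma_{\min}=\gamma$ and quantiles given by order statistics. We include the endpoints of the range of quantile levels. This can only decrease $\hat p_j$, so Proposition 2 also covers the open range.

## C Proofs

### C.1 Two deterministic lemmas

**Lemma 1 (comparison of scores).** *For every $\alpha_j>0$ we have $z_j^\top x_j>0$. For every score $u$ for $j$,*
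$$\mu_j(z_j)\le\max\{2\mu_j(u),\ \alpha_j\omega_j(u)\}.$$

*Proof.* Write $x_j=z_j+X^{(-j)}\beta$, where $\beta$ is the nodewise solution. Applying (2) to that regression gives
$$D:=\frac{z_j^\top x_j}n=\frac{\|z_j\|^2}n+\alpha_j\|\beta\|_1,\qquad\mu_j(z_j)\le\frac{\alpha_j}D,$$
where $D>0$ because $x_j\ne0$. Scale $u$ so that $u^\top x_j=n$, and put $\mu=\mu_j(u)$ and $\omega=\omega_j(u)=\|u\|^2/n$. By Cauchy–Schwarz and $\sqrt y\le(1+y)/2$,
$$1=\frac{u^\top z_j}n+\frac{u^\top X^{(-j)}\beta}n\le\frac12+\frac\omega2\,\frac{\|z_j\|^2}n+\mu\|\beta\|_1\le\frac12+\frac D{2\alpha_j}\max\{2\mu,\alpha_j\omega\}.$$
Hence $\alpha_j/D\le\max\{2\mu,\alpha_j\omega\}$. ∎

**Lemma 2.** *Assume A1, and let $E$ in (1) be any matrix with $\|X^\top E\|_{2,\infty}\le n\lambda/2$. Then $\|\hat B-B\|_{2,1}\le K=2s\lambda/(T\kappa^2)$.*

*Proof.* Put $H=\hat B-B$, $J=\mathrm{Supp}(B)$, $a=\|H_J\|_{2,1}$ and $b=\|H_{J^c}\|_{2,1}$. Since $XH=E-\hat E$, (2) and the triangle inequality give
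$$\frac{\|XH\|^2}n=\frac{\langle E-\hat E,XH\rangle}n\le\frac\lambda2(a+b)+\lambda\big(\|B\|_{2,1}-\|\hat B\|_{2,1}\big)\le\frac\lambda2(3a-b).$$
Thus $b\le3a$, and A1 bounds the left side below by $T\kappa^2\|H_J\|^2\ge T\kappa^2a^2/s$. So $3a-b\ge4a^2/K$, and $a+b\le4a-4a^2/K\le K$. ∎

### C.2 Proof of Proposition 1

Substituting (1) in (4) gives the decomposition, with
$$\Lambda_j=\sqrt n\,\frac{z_j^\top E}{z_j^\top x_j},\qquad\Delta_j=\sqrt n\sum_{k\ne j}P_{jk}(B_k-\hat B_k). \tag{6}$$
The rows of $E$ are independent, so $v^\top E\sim\mathcal N(0,\|v\|^2M)$ for every fixed $v$. Taking $v=z_j$ gives the law of $\Lambda_j$. Taking $v=x_1,\dots,x_p$ and using (3) gives
$$\mathbb P\big(\|X^\top E\|_{2,\infty}\le n\lambda_0(\ell)/2\big)\ge1-pe^{-\ell}. \tag{7}$$
By (6), $\|\Delta_j\|\le\sqrt n\,\mu_j(z_j)\|\hat B-B\|_{2,1}$. On the event in (7), Lemmas 1 and 2 now give (5). It remains to choose $u$.

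*(a)* Take $u=X\hat\Sigma^{-1}e_j$, where $e_j$ is the $j$-th basis vector. Then $\mu_j(u)=0$ and $\omega_j(u)=(\hat\Sigma^{-1})_{jj}$. Sum (5) over $j$.

*(b)* Put $\eta=4\sqrt{h/n}$. Since $\theta\ge1$, we have $\eta\le1/(2\sqrt\theta)\le1/2$. Let $f,g\in\mathbb R^n$ consist of $n$ independent centered Gaussian pairs with unit variances and correlation $c$. Applying (3) to both terms of $4f^\top g=\|f+g\|^2-\|f-g\|^2$ gives
$$\mathbb P\big(|f^\top g/n-c|>\eta\big)\le4e^{-h}. \tag{8}$$

Let $V$ be the Gaussian matrix before scaling, with columns $v_k$, and take
$$u_j=V\Sigma^{-1}e_j\big/\sqrt{(\Sigma^{-1})_{jj}}.$$
Its entries have variance 1. Their correlation with the entries of $v_k$ is $0$ for $k\ne j$ and at least $\theta^{-1/2}$ for $k=j$. Apply (8) to the at most $2p^2$ pairs $(u_j,v_k)$, $(u_j,u_j)$ and $(v_k,v_k)$. Outside probability $8p^2e^{-h}$, all $\|u_j\|^2/n$ and $\|v_k\|^2/n$ lie in $[\frac12,\frac32]$, and
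$$u_j^\top x_j/n\ge(6\theta)^{-1/2},\qquad|u_j^\top x_k|/n\le\sqrt2\,\eta\quad(k\ne j).$$
Hence $\mu_j(u_j)\le14\sqrt{\theta h/n}$ and $\omega_j(u_j)\le9\theta$. Insert these bounds in (5). ∎

### C.3 Proof of Proposition 2 and Remark 1

*Reduction to exact pivots.* Call a cluster null if $\Gamma_r=0$. By A2 and the bound on the diameters, every cluster that meets $N^\delta$ is null.

We have $Y=Z\Gamma+(E+R)$. By (7), outside probability $mCe^{-\ell}$, every compression satisfies $\|Z^\top(E+R)\|_{2,\infty}\le n\lambda/2$. Call this event $\mathcal E$. On $\mathcal E$, apply Lemma 2 and (6) with noise $E+R$. Since $\hat\Omega_{rr}\ge1$ by Cauchy–Schwarz, every null cluster satisfies
$$t_r\le g_r+\varepsilon,\qquad\text{where } g_r=\|z_r^\top EM^{-1/2}\|/\|z_r\|.$$
Unconditionally, $g_r$ has the $\chi_T$ law. Put $\tilde q_r=CS(g_r+\varepsilon)$. On $\mathcal E$, null clusters have $q_r\ge\min\{1,\tilde q_r\}$.

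*Cost of the shift.* For $t,v>0$, the $\chi_T$ density satisfies $f(t+v)\ge f(t)e^{-tv-v^2/2}$. If $U$ is exponential with rate $1+t$, then $\mathbb E(U-U^2/2)\ge0$. By Jensen's inequality,
$$\frac{S(t)}{f(t)}\ge\int_0^\infty e^{-tv-v^2/2}\,dv=\frac{\mathbb E\,e^{U-U^2/2}}{1+t}\ge\frac1{1+t}.$$
Integrating $f/S$ gives $S(t-\varepsilon)\le e^{\varepsilon(1+t)}S(t)$.

Put $y=\pi/L$ and $\psi=e^{\varepsilon(1+\tau)}$. By (3), $S(\tau)\le\gamma y/C$. So for $w\in[\gamma,1]$ the solution of $S(t)=wy/C$ satisfies $t\le\tau$, and
$$\mathbb P(\tilde q_r\le wy)=S(t-\varepsilon)\le\psi\,wy/C. \tag{9}$$

*Aggregation.* Define
$$\varphi(q)=\mathbf 1\{q\le y\}+\int_\gamma^1\mathbf 1\{q\le wy\}\,\frac{dw}{w^2}.$$
Then $\varphi(q)\ge1/w$ whenever $q\le wy$ and $w\in[\gamma,1]$. By (9), $\mathbb E\varphi(\tilde q_r)\le\psi yL/C=\psi\pi/C$.

Suppose that $\mathcal E$ holds and that $\hat p_j\le\pi$ for some $j\in N^\delta$. Then, for some $i\ge\gamma m$, there are $i$ compressions in which the cluster of $j$ has $\tilde q_r\le(i/m)y$. Each of these clusters has $\varphi(\tilde q_r)\ge m/i$. So the sum of $\varphi(\tilde q_r)$ over all $mC$ clusters is at least $m$. That sum has expectation at most $m\psi\pi$, and Markov's inequality proves Proposition 2.

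*Remark 1.* On the event assumed there, $\hat t_r^2\le(1+\eta)t_r^2$. Put $c=1-4/(n\eta^2)$. Chebyshev's inequality gives $\mathbb P(\chi^2_d\le(1+\eta)d)\ge c$. The Fisher $p$-value is the probability that $\chi_T^2\ge\hat t_r^2\chi^2_d/d$, for independent $\chi^2$ variables and with $\hat t_r$ and $d$ held fixed. It is therefore at least $cS((1+\eta)t_r)$.

Now take $\tilde q_r=CcS((1+\eta)(g_r+\varepsilon))$. Then (9) holds with $\psi=c^{-1}e^{(\varepsilon+\eta\tau)(1+\tau)}$. This is trivial if $wy\ge Cc$. Otherwise the solution of $S(t)=wy/(Cc)$ satisfies $t\le\tau$, and
$$\mathbb P(\tilde q_r\le wy)=S\big(t/(1+\eta)-\varepsilon\big)\le S(t-\eta\tau-\varepsilon)\le\psi\,wy/C.$$
The aggregation step is unchanged. ∎

### C.4 Proof of Proposition 3

Take $w\ne0$ with $Xw=0$. Then $w_j=-\sum_{k\ne j}P_{jk}w_k$ for all $j$. Summing absolute values shows that some $k$ has $\sum_{j\ne k}|P_{jk}|\ge1$. Let $B$ be supported on row $k$, with $\|B_k\|=2\lambda$.

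Put $W=X^\top E/n$. On the event in (7), $\|W\|_{2,\infty}\le(1-\nu)\lambda/2$. Let $v$ be the unit vector along $B_k+W_k$. Consider the matrix whose only nonzero row is row $k$, equal to $B_k+W_k-\lambda v$, a positive multiple of $v$. Its residual satisfies $x_k^\top\hat E/n=\lambda v$ and, for $j\ne k$,
$$\|x_j^\top\hat E\|/n=\|W_j-\hat\Sigma_{jk}(W_k-\lambda v)\|\le\Big(\frac{1-\nu^2}2+\nu\Big)\lambda<\lambda.$$
By (2), this matrix is a minimizer. All minimizers have the same residual, so the strict inequality forces them to vanish off row $k$. The minimizer is therefore unique.

Finally, $\|\hat B_k-B_k\|=\|W_k-\lambda v\|\ge\lambda/2$, and (6) gives
$$\|\Delta\|_{2,1}=\sqrt n\,\|\hat B_k-B_k\|\sum_{j\ne k}|P_{jk}|\ge\lambda\sqrt n/2.\qquad∎$$

## D Related Work

The simplification comes from Lemma 1. The other steps of the proof adapt known arguments.

- **The decomposition.** Identity (6), its bound by Hölder's inequality, and the first display in the proof of Lemma 1 go back to Zhang and Zhang (2014) and van de Geer et al. (2014). The latter bound $D$ from below by showing that it converges to its population value. That requires a sparse precision matrix, a compatibility condition for the random design, and an oracle inequality for each nodewise regression. Lemma 1 replaces all three.

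- **Comparison with an ideal score.** Javanmard and Montanari (2014) define different scores by a convex program and show that $\Sigma^{-1}$ is feasible for it. Our choice of $u_j$ in part (b) is theirs. Armstrong et al. (2020) show that penalized regression residuals trace the optimal bias–variance frontier. Voltarelli and Oliveira (2026, Lemma 12) also characterize the nodewise solution as a minimizer. Lemma 1 is an elementary quantitative relative of these facts, valid at every $\alpha_j$. We do not know an earlier statement in this form.

- **Other routes without a sparse precision matrix.** Zhang and Zhang (2014, Proposition 1) go through sparse recovery. Van de Geer (2014) uses square-root Lasso scores, and van de Geer (2017) studies the asymptotic variance. Shinkyu and Sueishi (2022) also avoid nodewise consistency. They use general position and sparse eigenvalues of order $n$, verified for $p=O(n)$, and gain a logarithmic factor in that regime.

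- **The initial estimator.** Lemma 2 is the cone argument of Bickel et al. (2009) and Lounici et al. (2011), started from (2). Stating it for an arbitrary matrix $E$ covers both autocorrelation and compression loss.

- **Aggregation.** The function $\varphi$ and the use of Markov's inequality come from the proof of Meinshausen et al. (2009, Theorem 3.2). See Vovk et al. (2022) for the general method. Chevalier et al. (2021) prove $\delta$-FWER control for a fixed quantile, taking valid cluster-wise $p$-values as given. Inequality (9) supplies that validity, with an explicit error, at the small levels used by the Bonferroni correction.
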